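# Extending Mechanisms from a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller computes a revenue-maximizing mechanism for a sample of valuations of a single buyer, and then extends it to all valuations. We show that there may be no good extension. For every $\varepsilon>0$ there is a bounded distribution of correlated values for two additive goods, with the bundle always worth at least $1$, such that almost surely, for all large samples, *every* extension of *every* sample-optimal mechanism earns at most $\varepsilon$. The distribution lives on two curves and a point. For bounded distributions with a density or with countable support, all these extensions are asymptotically optimal, though at no uniform rate.

## 1 Introduction

A seller observes $n$ independent draws of a buyer's valuation and finds the mechanism that extracts the most revenue from them. The next buyer may have a new valuation, so the mechanism must be extended. Hart and Nisan (2026a) show that all extensions lie, in terms of the buyer's payoff, between two extreme ones, "keep-the-menu" and "keep-the-pricing." When $n$ is large, is at least one extension good for the seller?

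To see what can go wrong, take two additive goods and the following sample of ten buyers.

| valuation | frequency | allocation | payment | buyer payoff |
|---|---|---|---|---|
| $(4,4)$ | $8/10$ | $(1/2,1/2)$ | $4$ | $0$ |
| $(30,10)$ | $1/10$ | $(1,1)$ | $24$ | $16$ |
| $(10,30)$ | $1/10$ | $(1,1)$ | $24$ | $16$ |

This mechanism earns $8$, which is optimal. (If the two probabilities given to $(4,4)$ sum to $Q$, then that type pays at most $4Q$, and the other two pay on average at most $40-16Q$.) The lottery is a best choice for all three types. By convexity of the buyer's payoff, every extension therefore sells the lottery to every type inside the triangle that they span. A new buyer with valuation $(19,19)$ is willing to buy the bundle for $24$, but no extension gets more than $4$ from him.

One would expect such buyers to become rare as the sample grows. Our main result is that they need not. We construct a fixed bounded distribution on two goods for which, almost surely and for all large $n$, every extension of every sample-optimal mechanism earns at most $\varepsilon$. The seller could earn $1$ by ignoring the sample and offering the bundle at price $1$. Overriding the mechanism on a small constant fraction of the sample does not help.

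The distribution has many low types, who buy cheap lotteries, and a few high types, who buy the bundle and supply almost all the optimal revenue. On a sample, the seller improves the lotteries until pairs of neighboring sampled high types become indifferent to them. The high types lie on a strictly convex curve, so the unsampled ones in between strictly prefer the lotteries. An extension can neither improve the bundle nor lower its price, and we show that no other expensive offer wins these buyers back.

We also characterize the bounded distributions for which sample revenue converges to true revenue uniformly over all mechanisms. For these, the choice of extension is asymptotically irrelevant. They include all bounded distributions with one good, with a density, or with countable support.

The closest earlier result is Proposition 3.1 of Dughmi, Han, and Nisan (2014). With many goods and polynomially many samples, they exhibit *one* sample-optimal mechanism that has low revenue. Their distribution has finite support, so the effect disappears as $n\to\infty$. Hanneke, Kalavasis, Moran, and Velegkas (2026) show that the sample-optimal price of one good can fail as $n\to\infty$. That failure requires unbounded values (cf. Alon et al. 2017). In general learning theory, Shalev-Shwartz et al. (2010) give learnable problems on which empirical optimization fails.

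On the positive side, Hart and Nisan (2025, Theorem C) show that, for large samples, a sample-optimal mechanism becomes nearly optimal once all its prices are slightly discounted. See Balcan et al. (2008) and Gonczarowski and Weinberg (2018) for earlier uses of discounting and rounding. A discounted mechanism is not an extension, and our result shows that some such change is necessary.

## 2 Setup

We use the model of Hart and Nisan (2026a). The set of allocations $\Gamma\subset\mathbb R^k$ is compact and convex, and contains $0$. The case of $k$ *additive goods* is $\Gamma=[0,1]^k$. An *offer* is a pair $(g,t)\in\Gamma\times\mathbb R$, and it gives type $x$ the payoff $g\cdot x-t$.

A *mechanism* $\mu=(q,s)$ on a domain $D\subseteq\mathbb R^k$ assigns an offer $(q(x),s(x))$ to each $x\in D$, with $s$ Borel. Its buyer payoff function $b(x):=q(x)\cdot x-s(x)$ is always required to satisfy incentive compatibility (IC) and individual rationality (IR):
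$$b(x)\ge q(y)\cdot x-s(y)\quad\text{and}\quad b(x)\ge0\qquad\text{for all }x,y\in D.$$

A *random valuation* $X$ is a bounded random vector in $\mathbb R^k_+$. Put $R(\mu;X):=\mathbb E[s(X)]$ and $\operatorname{Rev}(X):=\sup_\mu R(\mu;X)$.

Let $x^1,x^2,\dots$ be independent draws of $X$. Let $D_n:=\{x^1,\dots,x^n\}$, and let $\hat X_n$ be the random valuation that gives weight $1/n$ to each of the first $n$ draws. A mechanism $\mu_0=(q_0,s_0)$ on $D_n$ is *sample-optimal* if it maximizes $R(\mu_0;\hat X_n)$. Its payments are nonnegative, since otherwise replacing the negatively priced offers by $(0,0)$, and letting their buyers choose again, would raise the revenue.

## 3 Extensions

An *extension* of $\mu_0$ is a mechanism on $\mathbb R^k$ that agrees with $\mu_0$ on $D_n$. For a sample-optimal $\mu_0$ with buyer payoff function $b_0$, put
$$\begin{aligned}
\underline b(x)&:=\max\Big\{0,\ \max_{y\in D_n}\big(q_0(y)\cdot x-s_0(y)\big)\Big\},\\
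\underline p(g)&:=\max\Big\{0,\ \max_{y\in D_n}\big(g\cdot y-b_0(y)\big)\Big\},\\
\overline b(x)&:=\max_{g\in\Gamma}\big(g\cdot x-\underline p(g)\big).
\end{aligned}$$
The zeros come from adjoining the zero type, which accounts for IR. By Theorem 1 of Hart and Nisan (2026a), there is an extension with buyer payoff $\underline b$ (*keep-the-menu*) and one with buyer payoff $\overline b$ (*keep-the-pricing*).

As they point out, this ordering does not carry over to payments. The corresponding quantities for the seller are
$$\underline R_n:=\inf_\mu R(\mu;X),\qquad \overline R_n:=\sup_\mu R(\mu;X),$$
where $\mu$ ranges over all extensions of all sample-optimal mechanisms. In particular, $\overline R_n$ lets the seller choose both the mechanism and the extension with full knowledge of the distribution of $X$.

We need one more notion. Call $b:\mathbb R^k\to\mathbb R$ *$\Gamma$-convex* if it is convex and its subgradients lie in $\Gamma$. The buyer payoff function of any mechanism on $\mathbb R^k$ is $\Gamma$-convex, with $q(x)\in\partial b(x)$. The payment of $x$ thus lies between
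$$s_b^-(x):=\min_{g\in\partial b(x)}g\cdot x-b(x)\quad\text{and}\quad s_b^+(x):=\max_{g\in\partial b(x)}g\cdot x-b(x).$$
We say that $X$ is *tie-free* if, for every $\Gamma$-convex $b$,
$$\mathbb P\big[s_b^-(X)<s_b^+(X),\text{ and }X\text{ is not an atom of its distribution}\big]=0.$$

## 4 Main Result

**Theorem 1.** *Consider two additive goods, and let $0<\varepsilon\le1/100$. There are a constant $c>0$ and a random valuation $X$ with*
$$1\le X_1+X_2\le 400/\sqrt\varepsilon,$$
*and hence $\operatorname{Rev}(X)\ge1$, such that almost surely, for all large enough $n$:*

**(i)** *$\overline R_n\le\varepsilon$. That is, every extension $\mu$ of every sample-optimal mechanism has $R(\mu;X)\le\varepsilon$.*

**(ii)** *The same bound holds for every mechanism on $\mathbb R^2$ that agrees with a sample-optimal mechanism at all but at most $cn$ points of $D_n$.*

Thus, when the value of the bundle lies in $[1,H]$, the best extension may earn only $O(1/H^2)$. The next result shows what any such example must look like.

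**Theorem 2.** *For every $\Gamma$ and every bounded random valuation $X$,*
$$\sup_\mu\big|R(\mu;\hat X_n)-R(\mu;X)\big|\to0\quad\text{almost surely},$$
*where $\mu$ ranges over all mechanisms on $\mathbb R^k$, if and only if $X$ is tie-free. In that case $\underline R_n\to\operatorname{Rev}(X)$ almost surely.*

*Each of the following implies that $X$ is tie-free: $k=1$; the nonatomic part of the distribution has a density (possibly zero); the coordinates of $X$ are independent and atomless.*

However, no sample size suffices for all tie-free valuations in a given range.

**Corollary 3.** *Consider two additive goods. For every $0<\varepsilon\le 1/100$ there is an $n_0$ with the following property. For every $N\ge n_0$ there is a random valuation with a density, and with bundle value in $[1,400/\sqrt\varepsilon]$, such that*
$$\mathbb P\big[\,\overline R_n\le2\varepsilon\text{ for all }n_0\le n\le N\,\big]\ge1-\varepsilon.$$
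*The same holds with finite support in place of a density.*

Theorem 1 is proved in Section 6, and the other two results in the Appendix.

## 5 Examples

Two simpler examples show that either extreme extension can fail while the other succeeds.

**Example 1** (keep-the-menu fails). Let $\Gamma$ be the unit disk, and let $X$ be uniform on the part of the unit circle in $\mathbb R^2_+$. The unique sample-optimal mechanism extracts the full surplus: $q_0(x)=x$ and $s_0(x)=1$. An unsampled type gets a negative payoff from each of these offers, so keep-the-menu earns $0$.

The function $\overline b$ is the distance to the convex hull of $D_n\cup\{0\}$. Under keep-the-pricing, a type between two neighboring sample points at angle $\phi$ from each other buys the unit normal to their chord, and pays $\cos(\phi/2)$. The revenue therefore tends to $1=\operatorname{Rev}(X)$.

**Example 2** (keep-the-pricing fails). Take two additive goods and $0<\beta\le1/10$. The types are
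$$x(\theta):=(1-\theta+\theta^2,\ 1+\theta),$$
where $\theta=0$ with probability $2\beta$, and otherwise $\theta$ is uniform on $(0,\beta)$. Write $w(\theta):=(1,1)-q(x(\theta))$. IC with respect to $x(0)=(1,1)$ gives
$$s(x(\theta))\le 2-w(\theta)\cdot x(\theta)+\beta w_2(0)-b(x(0)).$$
Averaging shows that whenever $(1,1)$ has weight above $\beta$, the unique optimum sells the bundle to everyone at price $2$. So keep-the-menu eventually earns $2=\operatorname{Rev}(X)$.

Under keep-the-pricing, an unsampled type $x(\theta)$ buys $(1,1)-w$, where $w\in[0,1]^2$ maximizes
$$\min_{y\in D_n}w\cdot y-w\cdot x(\theta).$$
This expression is homogeneous in $w$ and positive at $w=(1,1-2\theta)$, so a maximizer has $\max\{w_1,w_2\}=1$. If some sampled parameter $v$ exceeds $\theta$, comparison with $x(0)$ and $x(v)$ gives $(1-2\beta)w_1<w_2<w_1$. The type then gets only good 2, with probability below $2\beta$, and pays at most $3\beta$. So keep-the-pricing earns at most $7\beta+o(1)$.

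The proof of Theorem 1 adds low types to a variant of Example 2. Optimality on the sample then forces the harmful offers of keep-the-pricing into the original menu, where no extension can remove them.

## 6 Proof

We first construct the valuation, then describe its sample-optimal mechanisms, and finally bound the revenue of their extensions.

Fix $0<h\le1/100$, and put
$$\rho:=h^2,\qquad\tau:=h^3/20,\qquad\sigma:=h^4,$$
so that $3\sigma<\tau$. For a *parameter* $\theta\in[0,\sigma]$ define
$$\begin{aligned}
y(\theta)&:=\big(1+\rho-(1-\rho)\theta+\theta^2,\ 1+\theta\big),\\
A(\theta)&:=y_1(\theta)+y_2(\theta)-2=\rho+\rho\theta+\theta^2,\\
z(\theta)&:=\frac{\tau}{A(\theta)+\tau}\,y(\theta).
\end{aligned}$$
We call $y(\theta)$ a *high type* and $z(\theta)$ a *low type*. The number $A(\theta)$ is the payoff of $y(\theta)$ from the bundle at price $2$. The function $y_1$ is decreasing, $y_2$ is increasing, and both are $1$-Lipschitz. Moreover,
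$$y\ge(1,1),\qquad \rho\le A\le1.01\rho,\qquad \|y\|_1\le2.01,\qquad h/11\le\|z\|_1<1. \tag{1}$$

Let $J:=(\rho\sigma,(1-\rho)\sigma)$, and let $Y$ have the following distribution.

| type | probability |
|---|---|
| $a:=(1,0)$ | $5h^3$ |
| $y(0)$ | $5h^3$ |
| $y(\theta)$, with $\theta$ uniform on $(0,\sigma)$ | $h$ |
| $z(\xi)$, with $\xi$ uniform on $J$ | $1-h-10h^3$ |

The valuation $X$ of Theorem 1 will be a multiple of $Y$. The device of giving each direction of types its own lottery comes from Briest et al. (2010) and Hart and Nisan (2019).

For an offer $o=(g,t)$, write $w:=(1,1)-g$, and define
$$e_o(\theta):=g\cdot y(\theta)-t-A(\theta),\qquad f_o(\theta):=g\cdot y(\theta)-t\Big(1+\frac{A(\theta)}\tau\Big).$$
Thus $e_o(\theta)$ is what $y(\theta)$ gains by taking $o$ instead of the bundle at price $2$. The number $f_o(\theta)$ is the payoff of $z(\theta)$ from $o$, multiplied by $1+A(\theta)/\tau$. Since $e_o=f_o+(t/\tau-1)A$,
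$$t\ge\tau\ \text{ and }\ f_o(\theta)\ge0\quad\Longrightarrow\quad e_o(\theta)\ge0. \tag{2}$$

The function $e_o(\theta)=2-t-w\cdot y(\theta)$ is a polynomial of degree at most two, with $\theta^2$-coefficient $-w_1$. Comparing coefficients shows that the identity
$$e_o(\theta)=w_1(\theta-l)(r-\theta)\quad\text{for all }\theta \tag{3}$$
is equivalent to
$$w_2=w_1(1-\rho-l-r)\quad\text{and}\quad t=2g_1+w_1(l+r+lr). \tag{4}$$

For $l,r\in[0,\sigma]$, let $o_{l,r}$ be the offer of price $\tau$ that satisfies (4). It has $w_1=(2-\tau)/(2-l-r-lr)\in(0,1)$, and both its functions $e$ and $f$ are given by (3). Every high type gets from it a payoff of at least $\rho-\sigma^2>0$.

**Lemma 4.** *Let $o=(g,t)$ be an offer.*

**(i)** *Suppose that $0\le u<\xi<v\le\sigma$, that $e_o(u),e_o(v)\le0$, and that $e_o(\xi)\ge0$. Then (3) and (4) hold for some $u\le l\le\xi\le r\le v$. In particular, $2g_1\le t\le2g_1+3\sigma$.*

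**(ii)** *Suppose that $f_o(\xi)\ge0$ and $e_o(u)\le E$, where $\xi,u\in[0,\sigma]$ and $E\ge0$. Then $t\le2\tau(\rho+E)/\rho$.*

**Proof.** (i) If $w_1>0$, take $l$ and $r$ to be the roots of the concave quadratic $e_o$. If $w_1=0$, then $e_o$ is affine, so it vanishes identically.

(ii) We may assume that $t>0$. Since $y(\xi)\le(1+\sigma)y(u)$,
$$t(1+\rho/\tau)\le g\cdot y(\xi)\le(1+\sigma)(t+1.01\rho+E).$$
The bound follows because $\rho/\tau\ge2000$. ∎

Now draw a sample of size $n$ from $Y$. Let $U$ and $V$ be the sets of parameters of the sampled high and low types, respectively. A *gap* is an open interval between consecutive points of $U$. Write $\pi_a$, $\pi(\theta)$, and $\pi'(\xi)$ for the sample weights of $a$, $y(\theta)$, and $z(\xi)$.

Divide $(0,\sigma)$ into $m:=\lceil\sqrt n\rceil$ intervals of equal length, called *blocks*. The sample is *regular* if:

- $m\ge1/\rho$, and the parameters drawn from the two uniform distributions are all distinct;
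- $\pi_a\ge4h^3$, $\pi(0)\ge4h^3$, and $\sum_{\theta\in U}\pi(\theta)\le2h$;
- the high types in each block have total weight at least $h/(2m)$.

By Chernoff's bound, the last condition fails with probability at most $m\exp(-nh/(8m))$, and the second with exponentially small probability. By the Borel–Cantelli lemma, almost surely all large samples are regular.

**Proposition 5.** *In every sample-optimal mechanism for a regular sample:*

**(i)** *Every sampled high type gets the bundle at price $2$.*

**(ii)** *Every sampled low type pays between $\tau$ and $2\tau$.*

**(iii)** *If a gap $(u,v)$ meets $V$, then for some $\xi\in V\cap(u,v)$ the offer $o$ of $z(\xi)$ satisfies $e_o(\theta)=w_1(\theta-u)(v-\theta)$, with $w_1\ge1-\tau$.*

**Proof.** Let $\mu_0$ be sample-optimal. Steps 1–3 prove (i) and (ii), and Steps 4 and 5 prove (iii).

*Step 1: The revenue lost on $a$ and the high types.* Put $\alpha:=1-q_{0,1}(a)$, where $q_{0,1}$ is the first coordinate of $q_0$. For $\theta\in U$ put
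$$w(\theta):=(1,1)-q_0(y(\theta)),\qquad d(\theta):=b_0(y(\theta))-A(\theta).$$
IC among the high types gives
$$d(\theta)\le d(\theta')+\|w(\theta)\|_1\,|\theta-\theta'|\qquad\text{for }\theta,\theta'\in U. \tag{5}$$
Since $y(0)-a=(\rho,1)$, IC and IR also give $b_0(y(0))\ge\rho(1-\alpha)$, that is, $d(0)\ge-\rho\alpha$. Hence, with $\nu:=\rho\alpha+\sigma\|w(0)\|_1$, the function $\tilde d:=d+\nu$ is nonnegative on $U$. Put
$$L(\theta):=\tilde d(\theta)+\|w(\theta)\|_1,\qquad S:=\sum_{\theta\in U}\pi(\theta)L(\theta).$$

We have $1-s_0(a)\ge\alpha$ and
$$2-s_0(y(\theta))=d(\theta)+w(\theta)\cdot y(\theta)\ge L(\theta)-\nu.$$
By regularity, $2h\nu\le\frac12\pi_a\alpha+\frac12\pi(0)L(0)$. Therefore
$$\Delta:=\pi_a\big(1-s_0(a)\big)+\sum_{\theta\in U}\pi(\theta)\big(2-s_0(y(\theta))\big)\ \ge\ \tfrac12(\pi_a\alpha+S). \tag{6}$$

*Step 2: A pointwise bound on $\tilde d$.* Let $\theta_j$ minimize $L$ among the points of $U$ in the $j$th block. Let $E$ be the maximum of $\tilde d$ on $U\cap[\theta_1,\theta_m]$. We claim that
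$$E\le3S/h. \tag{7}$$

Regularity gives $\sum_jL(\theta_j)\le2mS/h$, so $\tilde d(\theta_{j_0})\le2S/h$ for some $j_0$. Consecutive points $\theta_j$ are at most $2\sigma/m$ apart. Applying (5) repeatedly, starting from $j_0$, yields
$$\tilde d(\theta_j)\le(2+4\sigma)S/h\qquad\text{for every }j.$$

Now let $\theta\in U$ lie between $\theta_j$ and $\theta_{j+1}$, and let $o$ be the offer of $y(\theta)$. Then $e_o(\theta)=d(\theta)$, and $e_o\le d$ on $U$ by IC. On $[\theta_j,\theta_{j+1}]$, the quadratic $e_o$ exceeds its chord by at most $w_1(\theta)(\sigma/m)^2$. Since $\pi(\theta)\ge1/n$, we have $w_1(\theta)\le nS\le m^2S$. Thus
$$\tilde d(\theta)\le(2+4\sigma)S/h+\sigma^2S,$$
which proves (7).

*Step 3: A competing mechanism.* Let $\lambda:=\rho/(\rho+E)$. Multiply the offer of each sampled low type, both allocation and price, by $\lambda$. Retain the scaled offer if its price is at least $\tau$. Let $M$ consist of the retained offers and the offers $o_{\xi,\xi}$ for $\xi\in V$.

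Give good 1 to $a$ at price $1$, give the bundle to the high types at price $2$, and let each low type choose a best offer in $M$. We check that this is a mechanism on $D_n$.

Neither $a$ nor a high type prefers the other's offer, and both get nonnegative payoffs. By (1), these two offers give negative payoffs to the low types. The offer $o_{\xi,\xi}$ gives payoff $0$ to $z(\xi)$ and at most $0$ to every low type. By (3) and (4), it attracts neither the high types nor $a$.

It remains to check a retained offer $o$, coming from some $z(\xi)$. Since $J\subset(\theta_1,\theta_m)$, the point $\xi$ lies in a gap $(u,v)$ with $u,v\in[\theta_1,\theta_m]$. At $u$ and at $v$, the high type's payoff from $o$ is at most $\lambda(A+E)\le A$. Thus $e_o(u),e_o(v)\le0$, while $e_o(\xi)\ge0$ by (2). Lemma 4(i) shows that $e_o\le0$ on all of $U$, and that $o$ gives $a$ a nonpositive payoff.

We now compare revenues. A low type whose scaled offer is retained finds it optimal in $M$, and we let him take it. So a low type who paid $s$ now pays at least $\max\{\tau,\lambda s\}$. Lemma 4(ii), applied to his original offer and an endpoint of his gap, gives
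$$(1-\lambda)s\le2\tau E/\rho=hE/10.$$
His payment therefore rises by at least $(\tau-s)^+-hE/10$.

By the optimality of $\mu_0$, together with (6) and (7),
$$\begin{aligned}
0&\ge\Delta-\frac{hE}{10}+\sum_{\xi\in V}\pi'(\xi)\big(\tau-s_0(z(\xi))\big)^+\\
&\ge\frac{\pi_a\alpha}2+\frac S5+\sum_{\xi\in V}\pi'(\xi)\big(\tau-s_0(z(\xi))\big)^+.
\end{aligned}$$
All the terms in the last line must vanish. From $\alpha=S=0$ we get $w\equiv0$, $\nu=0$, and $d\equiv0$, which is (i). Every low type pays at least $\tau$, and at most $2\tau$ by Lemma 4(ii) with $E=0$. This is (ii).

*Step 4: The constraints that bind at a low type's offer.* Let $\xi\in V$ lie in the gap $(u,v)$, and let $o=(g,t)$ be the offer of $z(\xi)$. By (i), (ii), and (2), Lemma 4(i) applies. So (3) and (4) hold with $u\le l\le\xi\le r\le v$, and
$$0<(\tau-3\sigma)/2\le g_1\le t/2\le\tau.$$
In particular $w_1\ge1-\tau$, and $g$ is in the interior of $[0,1]^2$.

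A *rival* of $\xi$ is a sampled type, other than $z(\xi)$, that is indifferent between its own offer and $o$. The possible rivals are limited:

- The type $a$ is not a rival, since $g_1<t$.
- By (3), the only high rivals are $y(u)$, when $l=u$, and $y(v)$, when $r=v$.
- A low rival $z(\xi')$ has $f_o(\xi')\ge0$ by IR. By (2) and (3), $\xi'$ lies in the same gap $(u,v)$.

There can be no $(\gamma,\kappa)\in\mathbb R^2\times\mathbb R$ with
$$\gamma\cdot z(\xi)=\kappa>0\quad\text{and}\quad\gamma\cdot x\le\kappa\ \text{ for every rival }x. \tag{8}$$
Indeed, adding a small positive multiple of $(\gamma,\kappa)$ to the offer of $z(\xi)$ would raise his payment, leave his payoff unchanged, and attract no other sampled type. This has two consequences.

First, *$\xi$ has a high rival*. Otherwise $(\gamma,\kappa)=o_{\xi,\xi}$ satisfies (8).

Second, *$\xi$ has a rival with a larger parameter and a rival with a smaller parameter*. Let $\gamma_0:=(-y_2(\xi),y_1(\xi))$. Since $y_2/y_1$ is strictly increasing, both $\gamma_0\cdot y(\theta)$ and $\gamma_0\cdot z(\theta)$ have the sign of $\theta-\xi$. If all rivals had smaller parameters, then $\gamma=\gamma_0+(\eta,\eta)$ and $\kappa=\eta\|z(\xi)\|_1$ would satisfy (8) for small $\eta>0$. If all had larger parameters, the same would hold with $-\gamma_0$.

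*Step 5: Some offer binds at both ends of the gap.* Suppose that no $\xi\in V\cap(u,v)$ has both $l=u$ and $r=v$. By Step 4, each such $\xi$ is of one of two kinds:

- *left*: $l=u$ and $r<v$, and it has a low rival in the gap with a larger parameter;
- *right*: $l>u$ and $r=v$, and it has a low rival in the gap with a smaller parameter.

The smallest point of $V\cap(u,v)$ must be left, and the largest must be right. So there are consecutive points $\xi<\xi'$ of $V\cap(u,v)$ with $\xi$ left and $\xi'$ right. Let $o$ and $o'$ be their offers. By (3), $y(u)$ strictly prefers $o$ to $o'$, while $y(v)$ strictly prefers $o'$ to $o$.

The point $\xi$ has a low rival with parameter $\xi^+\ge\xi'$, and $\xi'$ has one with parameter $\xi^-\le\xi$. By IC, the function $\varphi:=f_o-f_{o'}$ satisfies
$$\varphi(\xi^-)\le0\le\varphi(\xi),\qquad\varphi(\xi')\le0\le\varphi(\xi^+).$$
It therefore has two distinct zeros $\zeta\le\xi$ and $\zeta'\ge\xi'$ in $[0,\sigma]$. Writing $o-o'=(\gamma,\kappa)$, we get $\gamma\cdot z(\zeta)=\gamma\cdot z(\zeta')=\kappa$. The vectors $z(\zeta)$ and $z(\zeta')$ are linearly independent, so
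$$o-o'=(\kappa/\tau)\,o_{\zeta,\zeta'}.$$
Every high type gets a positive payoff from $o_{\zeta,\zeta'}$. Hence all high types rank $o$ and $o'$ in the same way, contradicting the preferences of $y(u)$ and $y(v)$. ∎

**Proof of Theorem 1.** It suffices to prove (ii). We work with $Y$ and rescale at the end.

Put $K:=h^{-2}$. Call $\theta\in(0,\sigma)$ *trapped* if it lies in a gap that meets $V$ and whose endpoints are both within $K\sigma/n$ of $\theta$. Let $B_n$ be the fraction of $(0,\sigma)$, by length, that is not trapped. We claim that almost surely
$$B_n\le4h^2\qquad\text{for all large }n. \tag{9}$$

Measure lengths in units of $\sigma$. On $J$, a draw produces a high parameter with density $h$, and a low parameter with density $(1-h-10h^3)/(1-2h^2)$. These densities sum to at least $1$.

Fix $\theta\in J$ at distance at least $K/n$ from the ends of $J$. The probability that there is no high parameter within $K/n$ on a given side of $\theta$ is at most $e^{-hK}=e^{-1/h}$. The probability that there is one on each side, but that the gap of $\theta$ misses $V$, is at most
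$$\iint_{r,r'\ge0,\ r+r'\le1}n(n-1)\,h^2\,(1-r-r')^{n-2}\,dr\,dr'=h^2.$$
The complement of $J$ has length $2h^2$. So for large $n$,
$$\mathbb E[B_n]\le2h^2+2K/n+2e^{-1/h}+h^2\le3.5h^2.$$

Whether $\theta$ is trapped depends only on the parameters within $K/n$ of it. Changing one draw thus changes $B_n$ by at most $4K/n$. McDiarmid's (1989) bounded-differences inequality gives
$$\mathbb P\big[B_n\ge\mathbb E[B_n]+\delta\big]\le\exp\big(-n\delta^2/(8K^2)\big),$$
and (9) follows by Borel–Cantelli.

Fix a regular sample satisfying (9), and put $c:=h^4/4$. Let $\mu$ agree with a sample-optimal $\mu_0$ except at a set of at most $cn$ *exceptional* points of $D_n$.

*Low types.* There are at least $hn/2>cn$ distinct sampled high types, so some $y(u)$ is not exceptional. By IC, every offer $o$ of $\mu$ has $e_o(u)\le0$. By IR and Lemma 4(ii), every low type pays at most $2\tau$.

*High types.* Call a gap *spoiled* if its closure contains the parameter of an exceptional type. There are at most $2cn$ spoiled gaps, so their trapped points have total length at most $2cn\cdot2K/n=h^2$.

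Let $\theta$ be trapped in an unspoiled gap $(u,v)$. Let $\hat o=(\hat g,\hat t)$ be the offer that $\mu$ gives to $y(\theta)$, and let $o$ be the offer of Proposition 5(iii), which $\mu$ also makes. IC gives $e_{\hat o}(u),e_{\hat o}(v)\le0$ and $e_{\hat o}(\theta)\ge e_o(\theta)>0$. By Lemma 4(i),
$$(1-\tau)(\theta-u)(v-\theta)\le e_o(\theta)\le e_{\hat o}(\theta)\le(1-\hat g_1)(\theta-u)(v-\theta).$$
Hence $\hat g_1\le\tau$, and so $\hat t\le2\hat g_1+3\sigma\le3\tau$.

*The total.* The remaining parameters make up a fraction at most $5h^2$ of $(0,\sigma)$. By IR, their high types and the atom $y(0)$ pay at most $2.01$ each, and $a$ pays at most $1$. Altogether,
$$R(\mu;Y)\le3\tau+2.01\,(h\cdot5h^2+5h^3)+5h^3\le26h^3.$$

Finally, take $h:=\sqrt{\varepsilon/300}$ and $X:=(11/h)Y$. Multiplying all valuations and payments by the same factor preserves IC, IR, and sample-optimality. By (1), $1\le X_1+X_2\le22.11/h<390/\sqrt\varepsilon$. The revenue bound becomes $286h^2\le\varepsilon$. ∎

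**Remarks.** *(a)* The seller gains very little on the sample in exchange for this loss. Let $\mu^*$ sell good 1 to $a$ at price $1$, sell the bundle to the high types at price $2$, and give $o_{\xi,\xi}$ to $z(\xi)$. The checks in Step 3 show that $\mu^*$ is a mechanism on the support of $Y$.

In a sample-optimal mechanism for a regular sample, the price $t$ paid by a low type in the gap $(u,v)$ satisfies
$$(t/\tau-1)\rho\le e_o(\xi)\le(v-u)^2/4.$$
The longest gap is almost surely $O(\log n/n)$. So the advantage over $\mu^*$ on the sample is only $O((\log n/n)^2)$. By the law of large numbers, this also shows that $\mu^*$ is optimal for $Y$.

*(b)* The proof uses IC and IR only on the support of $X$. Knowing the support, and extending only to it, is therefore of no help.

*(c)* The same failure occurs for any $k\ge2$ additive goods, by adding worthless goods. It also occurs for unit demand with $k\ge3$ goods, by using the values $(X_1,X_2,X_1+X_2)$. Indeed, $g\mapsto(g_1+g_3,g_2+g_3)$ maps the unit-demand allocations onto $[0,1]^2$ and preserves payoffs.

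*(d)* We do not know whether the order $1/H^2$ is the worst possible. Nor do we know whether all extensions can fail for independent goods. By Theorem 2, such an example would need both atoms and a nonatomic part among its marginal distributions.

## A Appendix

### A.1 Tie-Free Valuations

We use a standard compactness property (cf. Hart and Reny 2015; Hart and Nisan 2026b). Note that $s_b^\pm$ are Borel, since they are given by one-sided directional derivatives of $b$.

**Lemma 6.** *Let $b_j$ be $\Gamma$-convex functions with $b_j(0)$ bounded, and let $s_j(x)=q_j(x)\cdot x-b_j(x)$ with $q_j(x)\in\partial b_j(x)$. Then a subsequence of $b_j$ converges locally uniformly to a $\Gamma$-convex $b$. Along it, whenever $x_j\to x$, every limit point of $s_j(x_j)$ lies in $[s_b^-(x),s_b^+(x)]$.*

**Proof.** A convex $b$ is $\Gamma$-convex if and only if $b(x+v)-b(x)\le\max_{g\in\Gamma}g\cdot v$ for all $x,v$. This condition gives a common Lipschitz constant and is preserved by limits, so the Arzelà–Ascoli theorem applies. Passing to the limit in the subgradient inequality shows that every limit point of $q_j(x_j)$ lies in $\partial b(x)$. ∎

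**Proof of Theorem 2.** The sufficiency argument follows the compactness method of Ranga Rao (1962). Split the distribution of $X$ as $P^a+P^c$, its restrictions to the set of atoms and to the complement of that set. Split the distribution of $\hat X_n$ along the same two sets as $P_n^a+P_n^c$. By the law of large numbers, almost surely $P_n^a\to P^a$ in total variation and $P_n^c\to P^c$ weakly. Fix such a sequence of draws.

Suppose that $X$ is tie-free, but that along a subsequence there are mechanisms $\mu_n$ with
$$|R(\mu_n;\hat X_n)-R(\mu_n;X)|\ge\delta>0.$$
Adding a constant to the payments $s_n$ does not affect this difference, so we may normalize $b_n(0)=0$ (IR is not needed here). The $s_n$ are then uniformly bounded on the support of $X$, and so $\int s_n\,d(P_n^a-P^a)\to0$.

Pass to the subsequence and the limit $b$ of Lemma 6. For $P^c$-almost every $x$, we have $s_n(x_n)\to s_b^+(x)$ whenever $x_n\to x$. By the extended continuous mapping theorem (Billingsley 1968, Theorem 5.5), both $\int s_n\,dP_n^c$ and $\int s_n\,dP^c$ converge to $\int s_b^+\,dP^c$. This is a contradiction, so the convergence is uniform. Moreover,
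$$\operatorname{Rev}(X)\ge\underline R_n\ge\operatorname{Rev}(X)-2\sup_\mu\big|R(\mu;\hat X_n)-R(\mu;X)\big|,$$
and hence $\underline R_n\to\operatorname{Rev}(X)$.

Conversely, suppose that $\delta:=\int(s_b^+-s_b^-)\,dP^c>0$ for some $\Gamma$-convex $b$. Replacing $b$ by $\max\{b+C,0\}$ for a large constant $C$, we may assume that $b\ge0$. Let $\mu_n$ have buyer payoff $b$, and let it charge $s_b^+$ on $D_n$ and on the atoms, and $s_b^-$ elsewhere. Then $R(\mu_n;\hat X_n)-R(\mu_n;X)\to\delta$ almost surely.

It remains to check the three sufficient conditions. We have $s_b^-=s_b^+$ wherever all the partial derivatives of $b$ exist. On each line parallel to the $i$th axis, the $i$th partial derivative fails to exist at only countably many points. This settles $k=1$. By Fubini's theorem, the exceptional set is null for Lebesgue measure and for every product of atomless distributions, which settles the other two cases. ∎

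### A.2 There Is No Uniform Rate

**Proof of Corollary 3.** Let $X$ be as in the proof of Theorem 1. Choose $n_0$ so that, with probability greater than $1-\varepsilon$, we have $\overline R_n\le\varepsilon$ for all $n\ge n_0$.

Obtain $X^j$ from $X$ either by adding independent noise that is uniform on $[0,1/j]^2$, or by rounding each coordinate up to a multiple of $1/j$. In the first case $X^j$ has a density, and in the second it has finite support. For large $j$, its bundle value lies in the required range. Perturb the draws in the same way, and let $\hat X_n^j$ and $\overline R_n^j$ be the resulting objects. It suffices to show that, for every fixed $n$ and every realization,
$$\limsup_{j\to\infty}\overline R_n^j\le\overline R_n. \tag{10}$$
Indeed, given $N$, Fatou's lemma then shows that any large enough $j$ will do.

Choose extensions $\mu_j$ of mechanisms optimal for $\hat X_n^j$, with $R(\mu_j;X^j)\ge\overline R_n^j-1/j$. The sampled types make nonnegative payments, so their payoffs are bounded, and hence so are the numbers $b_j(0)$. Apply Lemma 6 along a subsequence that attains the limsup. Let $\mu$ be a mechanism with the limit payoff function $b$ and payments $s_b^+$.

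Theorem A of Hart and Nisan (2025) states that
$$\big|\sqrt{\operatorname{Rev}(Z)}-\sqrt{\operatorname{Rev}(Z')}\big|\le\sqrt{\mathbb E\|Z-Z'\|_1}$$
for any coupling of two bounded additive valuations. Together with Lemma 6, this gives
$$R(\mu;\hat X_n)\ge\lim_j\operatorname{Rev}(\hat X_n^j)=\operatorname{Rev}(\hat X_n),$$
so $\mu$ extends a sample-optimal mechanism. Lemma 6 and Fatou's lemma give $R(\mu;X)\ge\limsup_jR(\mu_j;X^j)$ along the subsequence, which proves (10).

The same argument shows that, for any bounded additive valuation, $\overline R_n$ is an upper semicontinuous function of the draws. The events above are therefore measurable. ∎
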